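# When Model Swapping Cancels Client Drift: An Exact Threshold, Block Designs, and the Cost of a Second Path

Claude

*Autonomous unpublished manuscript*

## Abstract

FedMP swaps models among clients after every round and resets them to their average every $B$ rounds. We determine when some swapping rule can improve the convergence exponent of such a method. We consider $P$ equally weighted clients, $K\ge2$ of them chosen by the server in each round, and $E\ge2$ exact gradient steps per round with a constant step size. The losses are smooth and possibly nonconvex, with Lipschitz Hessians and bounded gradient heterogeneity. All rates are asymptotic in the number of rounds $R$.

For a single path, the sign of one explicit number $\kappa(P,K,B,E)$ decides the answer. If $\kappa>0$, the optimal squared gradient norm has order $R^{-2/3}$, even for rules that know the losses. If $\kappa\le0$, it has order $R^{-4/5}$. The shortest period with the faster rate is $K-\lfloor K(P-1)/(PE)\rfloor$.

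Under full participation we obtain three further results. We find the exact leading constant for $\kappa>0$, in the limit of a large Hessian Lipschitz constant. We show that attaining the faster rate with fixed itineraries is a problem of design theory: for $P=E^2+E+1$ and the shortest period, it is possible if and only if a projective plane of order $E$ exists. Finally, training FedMP's second path forces the rate $R^{-2/3}$ for every period and rule, and freezing that path restores the threshold.

## 1 Introduction

Federated learning trains one model on data that remain with their owners [2]. When the data are heterogeneous, local steps pull the models toward different optima, and their average is biased. This effect is known as client drift [3]. With exact gradients and a tuned step size, the standard guarantee for FedAvg on nonconvex losses is a squared gradient norm of $O(R^{-2/3})$ after $R$ rounds [7].

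One response is to pass each model through several clients before averaging [4, 5, 6]. FedMP, proposed by Huang et al. [1], combines this swapping with a *soft consensus*. Each client trains a shared head on two paths. The local path is swapped among clients, and the global path restarts from the current average. Every $B$ rounds, the swapped models are reset to their average.

The analyses in [1, 5, 6] do not show that swapping improves the rate. The schedule does not enter the bound of [1] at all. That bound also has no error floor under full participation, which we show to be impossible. It is therefore natural to ask what the best schedule can achieve, and how long the period must be.

The answer comes from two opposing effects. Averaging models that have visited different clients creates a bias in one direction. Taking discrete gradient steps creates a bias in the other. They can cancel only if the models' itineraries are similar enough, and integrality limits how similar they can be. Our contributions, all for exact gradients and the function class of Section 3, are as follows.

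- **An exact threshold.** For $2\le K\le P$ and $EB\ge2$, we determine the optimal exponent of single-path swapping. The lower bounds hold for every choice of cohorts and swaps (Theorem 1).
- **An exact constant.** Under full participation and below the threshold, the optimal error is asymptotic to $3(\kappa L\delta\Delta/4R)^{2/3}$ as the Hessian Lipschitz constant grows (Theorem 2).
- **A link to block designs.** Under full participation, fixed itineraries attain the faster rate exactly when they solve a matrix equation. When $E\ge2$ divides $P-1$, its solutions at the shortest period are the complements of symmetric designs (Theorem 3).
- **A limit of soft consensus.** Under full participation and with $E\ge2$, the trained global path creates a drift that no swapping rule cancels (Theorem 4).

## 2 Methodology

Section 2.1 defines the methods under study. Sections 2.2 and 2.3 introduce the threshold and the rule that attains it. Section 2.4 adds the second path.

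### 2.1 Problem Description and Overall Motivation

Client $p\in[P]$ has a loss $f_p$, and the objective is $f=\frac1P\sum_pf_p$. The server keeps $K$ models, where $2\le K\le P$. A *period* consists of $B$ rounds.

A *schedule* is a $K\times B$ array $A$ of clients, with distinct entries in each column. In period $m$, all models start at $\theta^m$. In round $b$, model $i$ takes $E$ gradient steps of size $\eta$ on $f_{A_m(i,b)}$. The average of the models after $B$ rounds is $\theta^{m+1}$. We write $h=\eta E$.

A *rule* chooses the schedules $A_m$, and hence also the cohorts. It may be random, may adapt in every round, and may know the losses. FedAvg is the case $B=1$.

**Motivation.** This single-path method is what FedMP does to the swapped parameters when the loss depends only on the head or only on the path. Its lower bounds therefore apply to FedMP. It also covers the averaging versions of the swapping methods in [4, 5, 6].

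### 2.2 Itineraries and the Drift Coefficient

**Definition 1** (Itinerary). The *itinerary* $c_i\in\mathbb Z^P$ of model $i$ counts its visits to each client during a period. Let $C$ be the matrix with rows $c_i$, let $\bar c$ be their mean, and put
$$\Sigma(A)=\frac1K\sum_i(c_i-\bar c)(c_i-\bar c)^\top .$$

Let $J$ be the $P\times P$ all-ones matrix and $\Pi=I-J/P$.

**Definition 2** (Drift). The *drift matrix* and *drift coefficient* of a schedule are
$$D(A)=\frac PB\Sigma(A)-\frac1E\Pi,\qquad \kappa(A)=\frac{\operatorname{tr}D(A)}{P-1}. \tag{1}$$
We set $\kappa=\min_A\kappa(A)$.

The first term of $D(A)$ comes from averaging and the second from discrete steps. Every itinerary sums to $B$, so $D(A)\mathbf 1=0$.

The minimum has a closed form (Lemma 1). Write $B=aK+s$ with $0\le s<K$, and let $S=K\max\{B-aP,0\}$. If $S=0$, then $\kappa=-1/E$. Otherwise $s>0$, and writing $S=js+s'$ with $0\le s'<s$ gives
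$$\kappa=\frac{P\,[\,js(K-s)+s'(K-s')\,]}{BK^2(P-1)}-\frac1E. \tag{2}$$
Two special cases are
$$\kappa=\frac{P(K-B)}{K(P-1)}-\frac1E\quad(B\le K),\qquad\quad \kappa=\frac{s(P-s)}{B(P-1)}-\frac1E\quad(K=P). \tag{3}$$

### 2.3 Balanced Swapping Strategy

Let $A^-$ attain $\kappa$. Let $A^+$ be a schedule in which no model changes client. For $EB\ge2$,
$$\kappa(A^+)=\frac{PB(K-1)}{K(P-1)}-\frac1E>0.$$
The *balanced rule* repeats the following finite cycle of schedules.

1. If $\kappa\ge0$, start from the list consisting of $A^-$ alone. Otherwise, list copies of $A^-$ and $A^+$ so that their drift coefficients sum to zero. This is possible because both coefficients are rational.
2. Replace each schedule by its $P!$ relabelings of the clients.
3. Append the time reversal of the whole list.

The rule does not depend on the losses. It uses no control variates and no extrapolation.

### 2.4 Multiple Paths

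Now let $K=P$, and split $\theta=(\psi,\phi)$ into a head and a path. Following Section 2.3 and Algorithms 1–2 of [1], the pair $(\psi,\phi)$ is swapped and averaged as above. At the start of every round, each client also sets $\phi^g$ to the current average of the $P$ paths $\phi$. It then takes $E$ gradient steps on
$$f_p(\psi,\phi)+\gamma f_p(\psi,\phi^g), \tag{4}$$
and discards $\phi^g$.

In the *trained* variant, which is FedMP after its warm-up, these steps update $\psi$, $\phi$ and $\phi^g$. In the *frozen* variant they update only $\psi$ and $\phi$.

## 3 Theoretical Analysis

Fix positive constants $L,Q,\delta,\Delta$. The dimension is arbitrary.

**Assumption 1.** Each $f_p$ is twice differentiable, $\|\nabla^2f_p\|\le L$, and $\nabla^2f_p$ is $Q$-Lipschitz.

**Assumption 2.** For all $\theta$, $\frac1P\sum_p\|\nabla f_p(\theta)-\nabla f(\theta)\|^2\le\delta^2$. Moreover, $f(\theta^0)-\inf f\le\Delta$.

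These are the smoothness and heterogeneity assumptions of [1], together with a Lipschitz Hessian and a bound on the initial gap. For $R$ a multiple of $B$, define the optimal error
$$\mathcal E(R)=\inf_{\eta>0,\ \text{rule}}\ \sup_{(f_p),\,\theta^0}\ \mathbb E\min_{0\le m\le R/B}\|\nabla f(\theta^m)\|^2 ,$$
where the supremum is over instances satisfying Assumptions 1 and 2. The symbol $\asymp$ refers to $R\to\infty$ with all other parameters fixed.

**Theorem 1** (Threshold). *Let $2\le K\le P$ and $EB\ge2$. For the single-path method,*
$$\mathcal E(R)\asymp\begin{cases}R^{-2/3}&\text{if }\kappa>0,\\ R^{-4/5}&\text{if }\kappa\le0.\end{cases}$$
*The balanced rule attains both rates. For $E\ge2$, the least period with $\kappa\le0$ is*
$$B_{\min}=K-\left\lfloor\frac{K(P-1)}{PE}\right\rfloor .$$

Thus each model must be able to visit about a fraction $1-1/E$ of a cohort. Below the threshold, swapping can only improve the constant.

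**Theorem 2** (Exact constant). *For the single-path method with $K=P$ and $\kappa>0$, put $\Lambda=3(\kappa L\delta\Delta/4)^{2/3}$. For every $Q$,*
$$\limsup_{R\to\infty}R^{2/3}\mathcal E(R)\le\Lambda .$$
*For every $\epsilon>0$ and all sufficiently large $Q$,*
$$\liminf_{R\to\infty}R^{2/3}\mathcal E(R)\ge(1-\epsilon)\Lambda .$$

The case $B=1$ gives the exact constant for FedAvg, with $\kappa=1-1/E$.

The balanced rule changes itineraries from one period to the next. A simpler rule keeps the matrix $C$ fixed and varies only the order of visits. Write $\mathcal E_C(R)$ for the optimal error among such rules.

A *symmetric $(P,k,\lambda)$ design* is a $P\times P$ zero-one matrix $M$ with all row and column sums equal to $k$ and with $M^\top M=(k-\lambda)I+\lambda J$.

**Theorem 3** (Fixed itineraries). *Consider the single-path method with $K=P$ and $EB\ge2$. Let $C$ be a nonnegative integer $P\times P$ matrix with all row and column sums equal to $B$.*

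*(a) If*
$$C^\top C=\frac BE\,I+\frac{B^2-B/E}{P}\,J, \tag{5}$$
*then $\mathcal E_C(R)\asymp R^{-4/5}$, attained by alternating one schedule with its reversal. Otherwise $\mathcal E_C(R)\asymp R^{-2/3}$.*

*(b) Let $E\ge2$, $P=Ek+1$ for an integer $k\ge1$, and $B=B_{\min}=P-k$. Then (5) holds if and only if $J-C$ is a symmetric $(P,k,(k-1)/E)$ design.*

A symmetric $(E^2+E+1,E+1,1)$ design is a projective plane of order $E$. A symmetric $(4t-1,2t-1,t-1)$ design exists if and only if a Hadamard matrix of order $4t$ exists [18]. So fixed itineraries can attain the faster rate at the shortest period:

- for $P=E^2+E+1$, if and only if there is a projective plane of order $E$;
- for $E=2$ and $P\equiv3\pmod4$, if and only if there is a Hadamard matrix of order $P+1$.

**Theorem 4** (Second path). *Let $K=P$, $E\ge2$ and $\gamma>0$, and use the local objective (4).*

*(a) In the trained variant, $\mathcal E(R)\asymp R^{-2/3}$ for every $B$.*

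*(b) In the frozen variant, $\mathcal E(R)\asymp R^{-2/3}$ if $\kappa>0$, and $\mathcal E(R)\asymp R^{-4/5}$ if $\kappa\le0$.*

*Proof.* All four theorems are proved in Appendix C. □

## 4 Worked Examples

The numbers in this section follow from the formulas above. No experiments were run.

### 4.1 The Parameters of FedMP

The experiments in [1] use $E=B=5$, with $(P,K)=(20,10)$ or $(10,5)$. Table 1 treats a local epoch as one gradient step, as the analysis in [1] does.

**Table 1.** Single-path swapping with $E=5$ and cohorts chosen by the server.

| $(P,K)$ | $\kappa$ at $B=5$ | Optimal rate at $B=5$ | $B_{\min}$ |
|---|---|---|---|
| $(20,10)$ | $31/95$ | $R^{-2/3}$ | 9 |
| $(10,5)$ | $-1/5$ | $R^{-4/5}$ | 5 |
| $(20,20)$ | $56/95$ | $R^{-2/3}$ | 17 |
| $(10,10)$ | $16/45$ | $R^{-2/3}$ | 9 |

In the regime of Theorem 2, the number of rounds needed for a given accuracy is proportional to $\kappa$. For $P=K=20$, the best rule with $B=5$ therefore needs $14/19$ of the rounds of FedAvg.

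### 4.2 Sensitivity to the Period

A longer period can worsen the exponent. For $P=K=20$ and $E=10$, formula (3) gives the faster rate exactly when
$$19\le B\le22,\qquad 36\le B\le46,\qquad\text{or}\qquad B\ge52 .$$

### 4.3 Fixed Itineraries

The smallest design has $P=3$ and $E=B=2$. The three models visit the clients $(1,2)$, $(2,3)$ and $(3,1)$, and reverse these orders in alternate periods.

For $(P,E,B)=(31,5,25)$, each model skips one line of the projective plane of order 5. For $(43,6,36)$ and $(111,10,100)$, the faster rate is attainable, but never with fixed itineraries. This is because there are no planes of order 6 or 10 [18, 19].

For $E=5$ and $P=K\in\{10,20\}$, the shortest period with fixed itineraries and the faster rate is exactly 125. To see this, note that (5) forces $t=B/5$ and $t(25t-1)/P$ to be integers, so $5\mid t$. It also gives $(\det C)^2=B^2t^{P-1}$. Since $P$ is even, $t$ is a square, and so $t\ge25$. The matrix $C=5I+(120/P)J$ solves (5) with $B=125$.

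## 5 Conclusion

With exact gradients, Lipschitz Hessians and bounded heterogeneity, single-path swapping improves the exponent exactly when the integer constraints on itineraries allow $\kappa\le0$. Under full participation, fixed itineraries must further satisfy a design equation. For $E\ge2$, a trained global path then removes the improvement altogether. The dependence of the $R^{-4/5}$ rate on the other parameters, and the effect of gradient noise, remain to be determined.

## References

[1] S. Huang, L. Fu, F. Ye, T. Liao, B. Deng, C. Zhang, C. Chen. Soft-consensual federated learning for data heterogeneity via multiple paths. NeurIPS, 2025.

[2] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

[4] Y. Xue, D. Klabjan, Y. Luo. Aggregation delayed federated learning. arXiv:2108.07433.

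[5] Z. Fan et al. FedSkip: Combatting statistical heterogeneity with federated skip aggregation. arXiv:2212.07224.

[6] M. Kamp, J. Fischer, J. Vreeken. Federated learning from small datasets. ICLR, 2023.

[7] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.

[8] P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, E. Moulines. Refined analysis of constant step size federated averaging and federated Richardson–Romberg extrapolation. AISTATS, 2025.

[9] S. Rajput, K. Lee, D. Papailiopoulos. Permutation-based SGD: Is random optimal? ICLR, 2022.

[10] L. M. Nguyen, D. T. Phan, J. Kalagnanam. Learning to shuffle: Block reshuffling and reversal schemes for stochastic optimization. arXiv:2604.00260.

[11] J. Cha, J. Lee, C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. ICML, 2023.

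[12] Y. Dandi, L. Barba, M. Jaggi. Implicit gradient alignment in distributed and federated learning. arXiv:2106.13897.

[13] S. L. Smith, B. Dherin, D. Barrett, S. De. On the origin of implicit regularization in stochastic gradient descent. ICLR, 2021.

[14] M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. AISTATS, 2022.

[15] K. K. Patel et al. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731.

[16] J. Kim, G. Kim, B. Han. Multi-level branched regularization for federated learning. ICML, 2022.

[17] Q. Sheng. Solving linear partial differential equations by exponential splitting. IMA J. Numer. Anal., 1989.

[18] J. H. van Lint, R. M. Wilson. *A Course in Combinatorics*, 2nd ed. Cambridge University Press, 2001.

[19] C. W. H. Lam, L. Thiel, S. Swiercz. The non-existence of finite projective planes of order 10. Canad. J. Math., 1989.

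## A Related Work

Swapping with delayed aggregation appears in RADFed [4], FedSkip [5] and FedDC [6]. FedDC inherits the standard rate of local SGD, and the drift term in the bound for FedSkip grows with the period. Lower bounds for local SGD without swapping are given in [14, 15]. Cha et al. [11] prove lower bounds for arbitrary orderings of a single model.

Mangold et al. [8] compute the first-order bias of FedAvg and remove it by extrapolating between two step sizes. The description of first-order bias through the variance of the gradients appears in [12, 13]. Reversing an order to remove its antisymmetric second-order term is the idea of FlipFlop [9], and it is analyzed as paired reversal in [10]. We use the last two ideas. Reversal leaves a symmetric term, and our results determine when that term can also be removed.

The barrier in Lemma 5 is similar in spirit to order barriers for splitting methods [17]. Frozen global blocks are used in FedMLB [16]. To our knowledge, the threshold, the exact constant, the design characterization and the obstruction from the second path are new.

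## B Discussions

**The convergence theorem of FedMP.** For $K=P$, Theorem 1 of [1] has error floor $\mathcal S=0$. It would imply that the average squared gradient tends to zero for a fixed small step size. Lemma 5 contradicts this whenever $EB\ge2$: take both path losses equal to $f_p/(1+\gamma)$, as functions of the head. The gap is in Eq. (39) of [1]. There the factor $(P-K)/(P-1)$, which is valid for the deviation of a cohort mean, is applied to the deviations of individual clients. By (3), such a factor does govern the drift for $B\le K=P$, with $B$ in place of $K$.

**Random swapping.** For $K=P$ and independent uniform swaps, $\mathbb E\operatorname{tr}\Sigma(A)=B(1-1/P)$. Hence $\mathbb E\,\kappa(A)=1-1/E$ for every $B$, which is the coefficient of FedAvg.

**Scope.** We treat $E$ and $B$ as given. If $E=B=1$ and $K=P$, the method is gradient descent and has no drift. For $K<P$, the upper bounds require the server to choose the cohorts, whereas [1] samples them. Hidden constants and lower-order terms depend on the length of the cycle. The $P!$ relabelings can be replaced by any doubly transitive group, and the cycle in Theorem 3 has length two.

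## C Proofs

Throughout, $h$ is sufficiently small unless stated otherwise. Constants in $O(\cdot)$ depend on the fixed parameters, but not on $h$, $R$, $m$ or the choices of the rule. At a point $\theta$, we write $g_p=\nabla f_p(\theta)$, $H_p=\nabla^2f_p(\theta)$ and $g=\nabla f(\theta)$.

We use König's theorem [18]: a bipartite multigraph of maximum degree $B$ has a proper edge coloring with $B$ colors. Taking colors as rounds, every nonnegative integer $K\times P$ matrix with row sums $B$ and column sums at most $B$ is the itinerary matrix of a schedule.

### C.1 The Least Drift Coefficient

**Lemma 1.** *The minimum $\kappa$ is given by the formula of Section 2.2.*

*Proof.* Let $\varphi$ be the $K$-periodic function equal to $t(K-t)$ on $[0,K]$. Any $K$ integers with sum $n$ have variance at least $\varphi(n)/K^2$, with equality if they differ by at most one. The column sums $n_p$ of $C$ satisfy $0\le n_p\le B$ and $\sum_pn_p=KB$. Therefore
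$$K^2\operatorname{tr}\Sigma\ge\sum_p\varphi(n_p).$$

Equality is attainable for any such $(n_p)$. List $n_1$ copies of client 1, then $n_2$ copies of client 2, and so on, and deal the list cyclically to the $K$ models. It remains to minimize $\sum_p\varphi(n_p)$.

If $S=0$, then $B\le aP$. All $n_p$ can then be multiples of $K$, and the minimum is zero.

Let $S>0$. The total excess of the $n_p$ over $aK$ is at least $S$. Since $\varphi$ is concave on $[aK,B]$, we can move excess from smaller to larger entries of this interval without increasing the sum. We may thus assume that $j$ entries equal $B$. The remaining entries sum to $-js\equiv s'\pmod K$.

The function $\varphi$ is subadditive. For residues with $t+t'\le K$, we have $\varphi(t)+\varphi(t')-\varphi(t+t')=2tt'$, and the other case follows because $\varphi$ is even. Hence
$$\sum_p\varphi(n_p)\ge j\varphi(s)+\varphi(s').$$
For equality, take $j$ entries equal to $B$, one equal to $aK+s'$, and the rest equal to $aK$. This is possible because $S\le Ps$. If $j=P$, then $s'=0$ and the extra entry is omitted. Substituting in (1) gives (2). □

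### C.2 Upper Bounds

A cycle $A_1,\dots,A_n$ is *fair* if it uses all clients equally often. It is *palindromic* if it equals its own time reversal. Its drift matrix is $\bar D=\frac1n\sum_mD(A_m)$.

**Lemma 2.** *A fair palindromic cycle maps $\theta$ to*
$$T(\theta)=\theta-hnB\Big[g-\frac h{2P}\sum_{p,q}\bar D_{pq}H_pg_q\Big]+O(h^3+h^2\|g\|). \tag{6}$$

*Proof.* We have $\|g_p\|\le\|g\|+\sqrt P\delta$. By smoothness, every iterate in the cycle is $\theta+d$ with $\|d\|=O(h(1+\|g\|))$. Also,
$$\|\nabla f_p(\theta+d)-g_p-H_pd\|\le\min\{Q\|d\|^2/2,\ 2L\|d\|\}=O(h^2+h\|g\|).$$
Here we use the first bound when $\|g\|\le1$ and the second otherwise.

Let $\bar c_m$ be the mean itinerary of $A_m$. Consider a model in period $m$. Up to $O(h^2(1+\|g\|))$, its displacement $d$ is $-h\sum_{m'<m}\sum_q\bar c_{m',q}\,g_q$, plus one term $-\eta g_q$ for each of its earlier steps at client $q$ in this period. Summing the steps and using fairness gives
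$$T(\theta)=\theta-hnBg+\eta^2\sum_{p,q}W_{pq}H_pg_q+O(h^3+h^2\|g\|),$$
$$W=\sum_mW_m+E^2\sum_{m'<m}\bar c_m\bar c_{m'}^\top .$$
The entry $(W_m)_{pq}$ is the number of pairs of steps in period $m$ with the earlier at $q$ and the later at $p$, averaged over the models. Counting ordered pairs of distinct steps yields
$$W_m+W_m^\top=E^2\big(\Sigma(A_m)+\bar c_m\bar c_m^\top\big)-E\operatorname{diag}(\bar c_m).$$
Since $\sum_m\bar c_m=(nB/P)\mathbf 1$, it follows that
$$W+W^\top=\frac{nBE^2}P\bar D+\lambda J$$
for a constant $\lambda$.

Time reversal transposes $W$, so $W=W^\top$. The multiple of $J$ contributes a multiple of $\eta^2\nabla^2f(\theta)g$, which is $O(h^2\|g\|)$. □

**Lemma 3.** *Repeat a fair palindromic cycle with $\bar D=\bar\kappa\Pi$ and $\bar\kappa\ge0$. As $h\to0$ and $R\to\infty$,*
$$\min_m\|\nabla f(\theta^m)\|^2\le\begin{cases}(1+o(1))\Big[\dfrac\Delta{hR}+\Big(\dfrac{h\bar\kappa L\delta}2\Big)^2\Big]&\text{if }\bar\kappa>0,\\[3mm] O\Big(\dfrac1{hR}+h^4\Big)&\text{if }\bar\kappa=0.\end{cases}$$

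*Proof.* Let $V=\frac1P\sum_p\|g_p-g\|^2\in[0,\delta^2]$. Its gradient $\nabla V=\frac2P\sum_pH_p(g_p-g)$ has norm at most $2L\delta$. It is Lipschitz by Assumptions 1 and 2.

Put $u=h\bar\kappa\nabla V/4$. The bracket in (6) equals $g-u$. The function $F=f+h\bar\kappa V/4$ has gradient $g+u$, and $\langle g+u,g-u\rangle=\|g\|^2-\|u\|^2$. Smoothness of $F$ gives
$$F(T(\theta))\le F(\theta)-hnB\big(\|g\|^2-\|u\|^2\big)+O\big(h^2\|g\|^2+h^3\|g\|+\bar\kappa h^4+h^6\big).$$

If $\bar\kappa>0$, the error term is $O(h^2\|g\|^2+h^4)$. If $\bar\kappa=0$, it is at most $\frac12hnB\|g\|^2+O(h^5)$. Now sum over $\lfloor R/(nB)\rfloor$ cycles. Use $\|u\|\le h\bar\kappa L\delta/2$ and $F(\theta^0)-\inf F\le\Delta+O(h)$. □

We also need a cruder bound for $K=P$. Let $\Gamma=I$ for a single path, and let $\Gamma=\operatorname{diag}((1+\gamma)I,I)$ for either two-path variant. All iterates in a period lie within $O(h(1+\|g\|))$ of $\theta^m$, and every step uses each client once. So for any schedule,
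$$\theta^{m+1}=\theta^m-hB\,\Gamma g+O(h^2(1+\|g\|)). \tag{7}$$
Since $\langle g,\Gamma g\rangle\ge\|g\|^2$, this gives $f(\theta^{m+1})\le f(\theta^m)-\frac12hB\|g\|^2+O(h^3)$. With $h=R^{-1/3}$, **every rule with $K=P$ has error $O(R^{-2/3})$.**

### C.3 From Error Floors to Rates

Fix a smooth nonincreasing function $b$ that equals 1 on $(-\infty,-1]$ and 0 on $[0,\infty)$.

Say that a set of rules has *floor $ch^\nu$* if the following holds for each sufficiently small $h$. There is an admissible instance, with initial gap $O(h^2)$, on which every run satisfies $\|\nabla f(\theta^m)\|\ge ch^\nu$ for all $m$.

**Lemma 4.** *If a set of rules has floor $ch^\nu$, with $c>0$ and $\nu\in\{1,2\}$, then its optimal error satisfies*
$$\liminf_{R\to\infty}R^{2\nu/(2\nu+1)}\mathcal E(R)\ge\min_{t>0}\Big(\frac\Delta t+c^2t^{2\nu}\Big).$$
*This holds for the single-path method and for both two-path variants.*

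*Proof.* Fix $\epsilon\in(0,1)$ and put $\Delta'=(1-\epsilon)\Delta$. Choose $h_0$ so that the floor instances exist and have gap at most $\epsilon\Delta/2$ for $h\le h_0$. In the two-path variants, the coordinate $\xi$ below belongs to the path.

*Case $h\le h_0$.* Add to every loss the same function $\ell(\xi)$ of a new coordinate, started at $\xi=0$, where
$$\ell'(\xi)=-G\,b(\xi-1-\Delta'/G),\qquad G^2=\min\{G_0^2,\ \Delta'/(hR)\}.$$
The gap of $\ell$ is at most $\Delta'+G$, and its second and third derivatives are $O(G)$. For a small constant $G_0$, the enlarged instance is admissible. During $R$ rounds, $\xi\le hRG\le\Delta'/G$, so $\ell'=-G$ throughout. The error is therefore at least
$$\min\{G_0^2,\ \Delta'/(hR)\}+c^2h^{2\nu}.$$

*Case $h_0<h\le2E/L$.* Multiply the floor instance for $h_0$ by $h_0/h$. It remains admissible, and its possible runs are those of the original instance with step $h_0$. The error is at least a positive constant.

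*Case $h>2E/L$.* Take $f_p=L\xi^2/2$ with gap $\Delta$. Since $\eta>2/L$, $|\xi|$ never decreases. The error is at least $2L\Delta$.

Finally, substitute $h=tR^{-1/(2\nu+1)}$ in the first case and let $\epsilon\to0$. □

### C.4 Hard Instances

For $\epsilon\in(0,1)$ and $\rho>0$, let $\chi(\theta)=b(\epsilon'\log(\|\theta\|/\rho))$, with $\epsilon'$ small. This smooth function vanishes for $\|\theta\|\ge\rho$ and equals 1 on a ball of radius $\rho_0>0$. It satisfies $\|\nabla\chi\|=O(\epsilon'/\|\theta\|)$ and $\|\nabla^2\chi\|=O(\epsilon'/\|\theta\|^2)$. So $\epsilon'$ can be chosen such that every quadratic form $\omega$ obeys
$$\|\nabla^2(\chi\omega)\|\le(1+\epsilon)\|\nabla^2\omega\|,\qquad \|\nabla(\chi\omega)\|\le(1+\epsilon)\rho\|\nabla^2\omega\|. \tag{8}$$

The *simplex vectors* are unit vectors $u_1,\dots,u_P\in\mathbb R^{P-1}$ with Gram matrix $\frac P{P-1}\Pi$. They sum to zero.

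By *small parameters* we mean the following choices. Take $\mu=L/2$ and $\rho=1$, and fix $\chi$. Then take $\sigma,\tau>0$ so small that $2\sigma/\mu\le\rho_0$, that $\tau\le\mu/4$, and that the instance satisfies the bounds $L,Q,\delta$. This is possible for all positive $L,Q,\delta$.

**Lemma 5.** *If $EB\ge2$, the set of all single-path rules has floor $ch^2$ for some $c>0$.*

*Proof.* Write $\theta=(x,z)$ with $z$ scalar. With simplex vectors and small parameters, let
$$f_p=\frac\mu2\|\theta\|^2+\sigma\langle u_p,x\rangle-\frac\tau2\chi(\theta)\,z\|x\|^2 .$$
Decrease $\tau$ until the Hessian of the last term has norm at most $\mu/2$. Then $f$ is $\mu/2$-strongly convex with minimizer 0, so $\|\nabla f(\theta)\|\ge\mu|z|/2$.

A step maps $\theta$ to a point of norm at most $(1-\eta\mu/2)\|\theta\|+\eta\sigma$. Hence steps and averages preserve the ball of radius $2\sigma/\mu$. On this ball $\chi=1$ and $|\tau z|\le\mu/2$, and a step is
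$$x^+=(1-\eta\mu+\eta\tau z)x-\eta\sigma u_p,\qquad z^+=(1-\eta\mu)z+\tfrac12\eta\tau\|x\|^2 .$$

The factor multiplying $x$ lies in $[0,1]$, so $\|x\|+\|x^+\|\ge\eta\sigma$. Thus $\|x\|^2+\|x^+\|^2\ge\eta^2\sigma^2/2$. Apply this to the starting points of the first two steps of each model. If $hB\mu\le1/2$ and $z^m\ge0$, we obtain
$$z^{m+1}\ge(1-hB\mu)z^m+\eta^3\tau\sigma^2/8 .$$
Start at $x=0$ and $z^0=\eta^2\tau\sigma^2/(8EB\mu)$. Then $z^m\ge z^0$ for all $m$. □

For the first-order floor, take vectors with $\|u_p\|\le1$ and $\sum_pu_p=0$, and let $U$ be their Gram matrix. Define
$$f_p=\frac\mu2\|\theta\|^2+\sigma\langle u_p,x\rangle+\tau\chi(\theta)\,z\langle u_p,x\rangle, \tag{9}$$
$$\beta(A)=\frac1B\operatorname{tr}(\Sigma(A)U)-\frac1{EB}\sum_p\bar c_p\|u_p\|^2 .$$
Here $f=\frac\mu2\|\theta\|^2$. For simplex vectors, $\beta(A)=\kappa(A)$. For $K=P$, $\beta(A)=\operatorname{tr}(D(A)U)/P$.

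**Lemma 6.** *Let $\beta>0$ and $c<\sigma\tau\beta/2$. For small $h$, there is a starting point of norm $O(h)$ from which every single-path run on (9) satisfies $\|\nabla f(\theta^m)\|\ge ch$ for all $m$, in each of these cases:*

*(a) the parameters are small, and $\beta(A_m)\ge\beta$ for all $m$;*

*(b) $K=P$, the parameters $\mu,\sigma,\tau,\rho>0$ are arbitrary, and either $\beta(A_m)\ge\beta$ for all $m$ or $\beta(A_m)\le-\beta$ for all $m$.*

*Proof.* **Confinement.** In case (a), the ball of radius $2\sigma/\mu$ is invariant, as in Lemma 5. In case (b), (7) gives $\theta^{m+1}=(1-hB\mu)\theta^m+O(h^2)$ whenever $\|\theta^m\|\le1$. By induction, all iterates then have norm $O(h)$. In both cases $\chi=1$ along the run.

**A quantity preserved by heterogeneity.** Put
$$\omega(\theta)=\frac\tau{2\sigma}\big(z^2-\|x\|^2\big),\qquad y(\theta)=z+\omega(\theta).$$
The gradient $\nabla y=(-\tau x/\sigma,\ 1+\tau z/\sigma)$ is orthogonal to
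$$\nabla f_p-\nabla f=\big((\sigma+\tau z)u_p,\ \tau\langle u_p,x\rangle\big)$$
for every client. Also $\langle\nabla y,\theta\rangle=y+\omega$. Since $y$ is quadratic, we have two exact identities, one for a step and one for the average $\bar\theta$ of models $\theta_1,\dots,\theta_K$:
$$y(\theta-\eta\nabla f_p)=y(\theta)-\eta\mu\,(y+\omega)(\theta)+\eta^2\omega(\nabla f_p),$$
$$y(\bar\theta)=\frac1K\sum_iy(\theta_i)-\frac1K\sum_i\omega(\theta_i-\bar\theta).$$

Let $r=\|\theta^m\|+h$. During period $m$, every gradient equals $\sigma(u_p,0)+O(r)$. Consequently, $y+\omega$ changes by $O(hr)$, and $\omega(\nabla f_p)=-\frac12\sigma\tau\|u_p\|^2+O(r)$. At the end of the period,
$$\theta_i-\bar\theta=-h\sigma\Big(\sum_p(c_{i,p}-\bar c_p)u_p,\ 0\Big)+O(hr).$$
Writing $y^m=y(\theta^m)$ and adding the increments gives
$$y^{m+1}=(1-hB\mu)y^m-hB\mu\,\omega(\theta^m)+\tfrac12h^2B\sigma\tau\beta(A_m)+O(h^2r). \tag{10}$$

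Choose $c<c'<\sigma\tau\beta/2$ and put $y_*=c'h/\mu$. Start at $\theta^0=(0,\pm2y_*)$, with the sign of the $\beta(A_m)$.

**Case (b).** The term containing $\omega$ and the error term in (10) are both $O(h^3)$. Since $\sigma\tau\beta/2>c'$, induction gives $\pm y^m\ge y_*$ for all $m$.

**Case (a).** The server may now move $x$ far from zero by choosing unbalanced cohorts. We show that this does not help. On the invariant ball, $\tau\|\theta\|/\sigma\le1/2$, so $|z|\le|y|+\frac14(|z|+\|x\|)$. It follows that $z^2\le4y^2+\|x\|^2/4$, and therefore
$$\|x\|^2-z^2\ge\tfrac12\|\theta\|^2-6y^2 .$$
So $-hB\mu\,\omega(\theta^m)$ contains a positive multiple of $h\|\theta^m\|^2$. This absorbs the error $O(h^2\|\theta^m\|)$ at a cost of $O(h^3)$. For a constant $C_0$, we obtain
$$y^{m+1}\ge(1-hB\mu)y^m-C_0h(y^m)^2+\tfrac12h^2B\sigma\tau\beta-C_0h^3 .$$
For small $h$, the right side increases with $y^m$ over its bounded range. It is at least $y_*$ when $y^m=y_*$. Hence $y^m\ge y_*$ for all $m$.

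In both cases, $|y|\le\|\theta\|+\frac\tau{2\sigma}\|\theta\|^2$ gives $\|\nabla f(\theta^m)\|=\mu\|\theta^m\|\ge(1-O(h))c'h\ge ch$. □

### C.5 Proof of Theorem 1

The balanced cycle is fair and palindromic. Its drift matrix is invariant under relabeling and annihilates $\mathbf 1$, so it is a multiple of $\Pi$. Taking traces gives $\bar D=\max\{\kappa,0\}\Pi$. Lemma 3 yields the upper bounds, with $h=R^{-1/3}$ if $\kappa>0$ and $h=R^{-1/5}$ otherwise.

Lemmas 4 and 5 give the lower bound of order $R^{-4/5}$. If $\kappa>0$, use (9) with simplex vectors and small parameters. Every schedule has $\beta(A)=\kappa(A)\ge\kappa$, so Lemmas 6(a) and 4 give the lower bound of order $R^{-2/3}$. The formula for $B_{\min}$ follows from the first part of (3). □

### C.6 Proof of Theorem 2

For $c>0$,
$$\min_{t>0}\big(\Delta/t+c^2t^2\big)=3(c\Delta/2)^{2/3}.$$
At $c=\kappa L\delta/2$ this equals $\Lambda$. Lemma 3, with $h=tR^{-1/3}$ and the minimizing $t$, gives the upper bound.

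For the lower bound, use (9) with simplex vectors and
$$\mu=\epsilon L,\qquad \tau=\frac{1-\epsilon}{1+\epsilon}L,\qquad \sigma=(1-\epsilon)\delta,\qquad \rho=\frac{\epsilon\delta}L .$$
By (8), the Hessians have norm at most $L$, and $\|\nabla f_p-\nabla f\|\le\delta$. The third derivatives are bounded, so the instance is admissible for all large $Q$. Lemma 6(b) gives the floor $ch$ for every $c<\sigma\tau\kappa/2$. Apply Lemma 4, and note that $\sigma\tau\to L\delta$ as $\epsilon\to0$. □

### C.7 Proof of Theorem 3

(a) For $K=P$, we have $P\Sigma=C^\top C-(B^2/P)J$. So the drift matrix $D$ depends only on $C$, and (5) is equivalent to $D=0$.

If $D=0$, a schedule followed by its reversal is a fair palindromic cycle with $\bar D=0$. Lemmas 3, 4 and 5 give the rate $R^{-4/5}$.

If $D\ne0$, take a unit eigenvector $w$ of the symmetric matrix $D$ with eigenvalue $\lambda\ne0$. Since $D\mathbf 1=0$, we have $w\perp\mathbf 1$. Use (9) with scalars $u_p=w_p$ and small parameters. Every permitted schedule has $\beta(A)=\lambda/P$. Lemmas 6(b) and 4 give the lower bound of order $R^{-2/3}$, and (7) gives the upper bound.

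(b) Here $B=(E-1)k+1$. Put $\lambda=(k-1)/E$, so that $B/E=k-\lambda$. The diagonal entries on the right of (5) equal
$$\frac{B^2}P+\frac{B(P-1)}{EP}=\frac{B(B+k)}P=B .$$
Thus (5) implies $\sum_iC_{ip}^2=\sum_iC_{ip}$ for every $p$, and $C$ is a zero-one matrix.

The matrix $M=J-C$ has row and column sums $k$, and $M^\top M=C^\top C+(P-2B)J$. Hence one of $M^\top M$ and $C^\top C$ equals $(k-\lambda)I$ plus a multiple of $J$ exactly when the other does. For zero-one matrices, the diagonal entries $k$ and $B$ determine these multiples. They give the design equation and (5), respectively. □

### C.8 Proof of Theorem 4

In both variants, (7) gives the upper bound $O(R^{-2/3})$.

(a) Let the head be a scalar $z$, and let the path be $(v,x)\in\mathbb R^2$. Put $w=(1,-1,0,\dots,0)$. With small parameters, define
$$f_p=\frac\mu2\Big(\frac{z^2}{1+\gamma}+v^2+x^2\Big)+\sigma w_px+\tau w_p\chi(\theta)\,(z-v)x .$$
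Then $\Gamma\nabla f=\mu\theta$. By (7), a run that starts at norm $O(h)$ stays there, and so do the global paths. In particular, $\chi=1$ throughout.

A step at client $p$ gives
$$z^+=(1-\eta\mu)z-\eta\tau w_p(x+\gamma x^g),\qquad v^+=(1-\eta\mu)v+\eta\tau w_px .$$
In the sum $y=z+v$, the swapped coordinate $x$ cancels:
$$y^+=(1-\eta\mu)y-\eta\tau\gamma w_px^g .$$

After $e$ steps of a round, client $p$ has $x^g=\bar x-e\eta\gamma\sigma w_p+O(\eta^2)$. The starting value $\bar x$ is common to all clients. Average over the clients using $\sum_pw_p=0$ and $\sum_pw_p^2=2$, and sum over $e=0,\dots,E-1$ and over the $B$ rounds. For every schedule,
$$y^{m+1}=(1-hB\mu)y^m+h^2B\,\frac{\sigma\tau\gamma^2(E-1)}{PE}+O(h^3).$$
Start at $v=x=0$ and $z=y_*$, where $y_*=h\sigma\tau\gamma^2(E-1)/(2PE\mu)$. Then $y^m\ge y_*$ for all $m$, and
$$\|\nabla f(\theta^m)\|\ge\frac{\mu\,y_*}{\sqrt2\,(1+\gamma)} .$$
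This is a floor of order $h$, and Lemma 4 completes the proof of (a).

(b) For losses that depend only on the path, the method is the single-path method. So both lower bounds of Theorem 1 apply.

It remains to prove the upper bound for $\kappa\le0$. Use the balanced cycle, started at $\theta=(\psi,\phi)$. By the argument for (7), the average of the models stays within $O(h\|g\|+h^2)$ of $\theta$ throughout the cycle. Hence $\phi^g=\phi+O(h\|g\|+h^2)$.

Let $\Pi_\psi$ be the projection onto the head. The update direction of client $p$ at $\theta+d$ is
$$\Gamma g_p+\big(H_p+\gamma\Pi_\psi H_p\Pi_\psi\big)d+O(h^2+h\|g\|).$$
The proof of Lemma 2 therefore applies with $g_p$ replaced by $\Gamma g_p$, and $H_p$ replaced by $H_p+\gamma\Pi_\psi H_p\Pi_\psi$. Since $\bar D=0$, it gives
$$T(\theta)=\theta-hnB\,\Gamma g+O(h^3+h^2\|g\|).$$
As $\langle g,\Gamma g\rangle\ge\|g\|^2$, we get $f(T(\theta))\le f(\theta)-\frac12hnB\|g\|^2+O(h^5)$. Summing over the cycles with $h=R^{-1/5}$ gives the error $O(R^{-4/5})$. □
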